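# Sketch Test for Unitarily Invariant Properties of Multipartite Quantum States

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which entanglement properties of states with a fixed number $k$ of parties can be tested with perfect completeness, and at what cost. The main result is a dichotomy for closed properties that are invariant under local isometries. Either no finite number of samples suffices, for some dimensions and some distance $\varepsilon$, or $O(1/\varepsilon^2)$ samples suffice in all dimensions. The second case occurs exactly when the property is defined by polynomial equations. In particular:

- The sample complexity is $\Theta(1/\varepsilon^2)$, independently of the local dimensions, for bounded tensor rank, slice rank and partition rank, for tensor network states on any fixed graph, and for the states reachable from a fixed state by SLOCC.
- The same dichotomy holds for mixed states.

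We also show that every locally unitarily invariant property of $k$-partite mixed states that has an $N$-sample global tester has a one-way LOCC tester with $N^{c_k}$ samples. The exponent must grow with $k$. The tester uses a local procedure that converts samples of a state of arbitrary rank and dimension into samples of a random low-dimensional sketch of it.

## 1 Introduction

Productness and bounded Schmidt rank can be tested with a number of samples independent of the dimension, and without ever rejecting a state that has the property [HM13, OW15]. For two parties, Chen, Wang, and Zhang [CWZ24] identified the structure behind such testers. If a property of bipartite pure states is unitarily invariant on one part, that part can be discarded at no cost. Questions about entanglement then become questions about a spectrum.

With three or more parties, spectra no longer describe entanglement. We show that testing with perfect completeness nevertheless has a complete classification:
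$$
\text{testable at all}\iff\text{defined by polynomial equations}\iff\text{testable with }O(1/\varepsilon^2)\text{ samples}.
$$

### 1.1 Motivations

**Multipartite entanglement classes.** The testers for matrix product states and tree tensor networks [SW22, LL26] check Schmidt ranks across cuts. Many natural classes cannot be described this way. Tensor rank is not determined by Schmidt ranks. A state of partition rank three, a measure of entanglement dimensionality studied in [DSKG26], can have arbitrarily large Schmidt rank across every cut.

> **Question 1.** Which entanglement properties have dimension-independent testers with perfect completeness, and how does their cost depend on $\varepsilon$?

**Locality.** Open questions 2 and 6 of [CWZ24] ask whether local testability extends to general properties of mixed states and to more than two parties. Their argument does not iterate, because discarding a party leaves a mixed state.

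> **Question 2.** For invariant properties of multipartite mixed states, is there a canonical tester that uses only local operations and classical communication (LOCC)? How many more samples does it need than a global tester?

### 1.2 Our Results

Throughout, $k$ is fixed and $H=(H_1,\dots,H_k)$ ranges over tuples of finite-dimensional Hilbert spaces.

**Definition.** An *entanglement property* $\mathcal P$ assigns to each $H$ a closed set $\mathcal P(H)$ of pure states in $H_1\otimes\cdots\otimes H_k$ such that, for all isometries $V_i:H_i\to H_i'$,
$$
\psi\in\mathcal P(H)\iff(V_1\otimes\cdots\otimes V_k)\psi\in\mathcal P(H').
$$
Its *cone* $X(H)$ consists of $0$ and the scalar multiples of these states. The property is *algebraic* if each $X(H)$ is the common zero set of some complex polynomials in the amplitudes.

No bound on the degree or number of the polynomials is assumed. Let $\mathsf S_1(\mathcal P(H)_\varepsilon)$ be the least number of samples needed to accept $\mathcal P(H)$ with certainty and to reject every state that is $\varepsilon$-far from it in trace distance with probability at least $2/3$.

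**Theorem 1.1 (Dichotomy).** For an entanglement property $\mathcal P$, the following are equivalent.

1. $\mathsf S_1(\mathcal P(H)_\varepsilon)$ is finite for all $H$ and $\varepsilon\in(0,1]$.
2. $\mathcal P$ is algebraic.
3. There is a constant $C_{\mathcal P}$ such that $\mathsf S_1(\mathcal P(H)_\varepsilon)\le C_{\mathcal P}/\varepsilon^2$ for all $H$ and $\varepsilon\in(0,1]$.

If $\mathcal P(H)$ is neither empty nor everything, then for small $\varepsilon$ at least $1/(9\varepsilon^2)$ samples are necessary, even with two-sided error.

The constant must depend on the property: Schmidt rank at most $r$ requires $\Omega(r^2/\varepsilon^2)$ samples [CWZ24].

#### 1.2.1 Optimal testers for entanglement classes

**Corollary 1.2.** Each of the following classes can be tested with perfect completeness from $O(1/\varepsilon^2)$ samples, with a constant independent of the local dimensions:

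- states of tensor rank, slice rank, or partition rank at most a fixed $r$;
- tensor network states of fixed bond dimension on a fixed graph, cycles allowed;
- states reachable from a fixed state by stochastic LOCC (SLOCC).

#### 1.2.2 Mixed states

The definition above also makes sense for mixed states. For such a property $\mathcal Q$, let $\mathsf{Purify}(\mathcal Q)$ be the $(k+1)$-partite property formed by all purifications of its members.

**Corollary 1.3.** For an entanglement property $\mathcal Q$ of mixed states, items 1 and 3 of Theorem 1.1 are each equivalent to $\mathsf{Purify}(\mathcal Q)$ being algebraic.

#### 1.2.3 Local testers for any number of parties

The next result concerns arbitrary promise problems with two-sided error. It allows one extra party, numbered $0$, on which no invariance is assumed. That party's system may be trivial.

**Theorem 1.4 (Canonical one-way LOCC tester).** Let a property of mixed states on $H_0\otimes H_1\otimes\cdots\otimes H_k$ be unitarily invariant on each of $H_1,\dots,H_k$. If it has a tester with $N\ge2$ samples, then it has a one-way LOCC tester with at most $N^{c_k}$ samples, where $c_k=2^{O(k)}$.

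Parties $1,\dots,k$ act once each, in order, and their operations depend on the property only through $N$. Party $0$ then decides. Any valid exponent satisfies $c_k=\Omega(k)$, even for unrestricted LOCC.

### 1.3 Techniques

Both theorems use the *sketch* $G\psi=(G_1\otimes\cdots\otimes G_k)\psi$, where the $G_i$ are independent Gaussian matrices with $K$ rows.

**Tester with perfect completeness.** Checking the defining equations on a few samples at a time is too weak. For Schmidt rank $r$, measuring $r+1$ samples at a time costs order $\varepsilon^{-2r}$ [LL26]. We instead find, for each far state $\psi$, an equation whose $j$-th Taylor coefficient at $\psi$ is at most $(C/\varepsilon)^j$ times its value at $\psi$. On $N$ samples that coefficient is damped by $N^{-j/2}$, so $N=O(1/\varepsilon^2)$ controls all orders at once.

In a fixed dimension, such an equation comes from the Chow form. We transfer it to arbitrary dimensions by averaging over sketches, after showing that a far state has far sketches.

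**Local tester.** In local dimension $d$, applying $G_i$ by postselection succeeds with probability about $K/d$. To avoid this loss, a party collects samples one at a time, favouring a sample to the extent that it is symmetric with those already collected. The resulting birth process can be solved exactly. It produces a Poisson number of samples of a single random sketch.

### 1.4 Related Work

The measurement used in Theorem 1.1 is the standard optimal one for perfect completeness; see [LL26, Lemma 2.1]. The contribution here is its soundness for every algebraic property. The theorem parallels Alon and Shapira's characterization of graph properties testable with one-sided error [AS08]. For graphs, however, the cost can be superpolynomial in $1/\varepsilon$ [Alo02].

Section 4 builds on the algebraic theory of tensors of unbounded dimension. Its differentiation argument is due to Draisma [Dra19] and Bik, Draisma, and Eggermont [BDE19]. Lemma 4.2 is a form of the principle that tensors of high rank satisfy no relations [AH20, BDE19, KZ20]. Preservation of exact rank under restrictions is studied in [BC22, DK23]; our application also needs control of norms. The use of linear projections in Lemma 3.3 follows Ji, Kollár, and Shiffman [JKS92].

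The closest predecessor of the procedure in Section 5 is random dimension reduction [YSM23, LT26], a relative of random purification [TWZ25]. It compresses a state whose rank is at most the target dimension. Our procedure has no rank assumption. Other uses of dimension reduction in multi-copy algorithms appear in [LTK26, BM26].

### 1.5 Discussion

Three questions remain open.

1. The proof gives no explicit value of $C_{\mathcal P}$ and no bound on its growth with $k$. What are the right constants for partition rank and for tensor networks with cycles?
2. Theorem 1.1 counts samples only. Can the same rate be achieved by efficient circuits?
3. Where between $\Omega(k)$ and $2^{O(k)}$ is the optimal exponent in Theorem 1.4?

### 1.6 Organization

Section 2 fixes notation and records the cited tools. Section 3 proves the dichotomy and its corollaries, using a proposition established in Section 4. Section 5 proves Theorem 1.4 and is independent of Sections 3 and 4.

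## 2 Preliminaries

### 2.1 Quantum State Testing

An $N$-sample tester is an operator $0\sqsubseteq\mathcal T\sqsubseteq I$. It accepts $\rho$ with probability $\operatorname{tr}[\mathcal T\rho^{\otimes N}]$. This must be at least $2/3$ on yes-instances and at most $1/3$ on no-instances. Perfect completeness replaces $2/3$ by $1$.

The trace distance between pure states is $\sqrt{1-|\langle\phi,\psi\rangle|^2}$. Hence the trace distance from $\psi$ to a nonempty $\mathcal P(H)$ equals the Euclidean distance $\operatorname{dist}(\psi,X(H))$. Inner products are linear in the second argument.

### 2.2 Tensors and Sketches

Fix orthonormal bases of all spaces. For nonempty $S\subseteq[k]$, a *tensor of type $S$* is an element of $H_S=\bigotimes_{i\in S}H_i$. A tuple of linear maps $A=(A_1,\dots,A_k)$ acts on it by $\bigotimes_{i\in S}A_i$. Write $\mathbf K=(\mathbb C^K,\dots,\mathbb C^K)$.

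A tensor of type $S$ is *split* if it equals $u\otimes v$, with factors of types $U$ and $S\setminus U$ for some $\emptyset\ne U\subsetneq S$. Let $\mathcal R_r$ be the set of sums of at most $r$ split tensors. These are the tensors of *partition rank* at most $r$. For $|S|=1$ we have $\mathcal R_r=\{0\}$.

A *sketch of size $K$* is a tuple $G:H\to\mathbf K$ with independent standard complex Gaussian entries. Let $P(\pi)$ permute the factors of $H_i^{\otimes n}$. Wick's formula and Jucys's identity [Juc74] give
$$
Z_n:=\mathbb E\,(G_i^\dagger G_i)^{\otimes n}=\sum_{\pi\in\mathbb S_n}K^{\operatorname{cyc}(\pi)}P(\pi)=Y_1\cdots Y_n,\qquad Y_j:=K+\sum_{l<j}P((l\;j)).\tag{1}
$$
The $Y_j$ are commuting Hermitian operators. In particular,
$$
\|Z_n\|\le(K+n)^n,\qquad\|K^{-n}Z_n-I\|\le e^{n^2/K}-1.\tag{2}
$$

For a complex polynomial $p$ in the entries of $G$, put $\|p\|_2^2=\mathbb E|p(G)|^2$.

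**Lemma 2.1.** Let $\mathcal V$ be a space of polynomials of degree at most $D$, with $\dim\mathcal V\le q$. Take $L\ge4\cdot9^Dq^2/\eta$ independent sketches $G^{(l)}$. With probability at least $1-\eta$, all $p\in\mathcal V$ satisfy
$$
\tfrac12\|p\|_2^2\le\frac1L\sum_l|p(G^{(l)})|^2\le\tfrac32\|p\|_2^2.
$$

*Proof.* Gaussian hypercontractivity [Jan97] gives $\mathbb E|p|^4\le9^D\|p\|_2^4$. So the empirical Gram matrix $\Gamma$ of an orthonormal basis of $\mathcal V$ satisfies $\mathbb E\|\Gamma-I\|_F^2\le q^29^D/L$. Apply Markov's inequality. ∎

### 2.3 Basic Algebraic Geometry

**Fact 2.2 (Draisma [Dra19]).** Consider rules that assign to each finite-dimensional complex space $V$ an algebraic subset of $V^{\otimes k}$, such that $A^{\otimes k}$ maps the set for $V$ into the set for $V'$ for every linear $A:V\to V'$. Every descending chain of such rules stabilizes.

**Fact 2.3 (Chow form [GKZ94, Chapter 3]).** For an irreducible projective variety of dimension $p$, there is a homogeneous polynomial $\mathrm{Ch}$ in the coefficients of $p+1$ linear forms that vanishes exactly when the forms have a common zero on the variety.

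## 3 Optimal Tester with Perfect Completeness

### 3.1 Construction (Proof of Theorem 1.1)

Let $\Pi_N$ be the projector onto
$$
\mathcal W_N=\operatorname{span}\{\phi^{\otimes N}:\phi\in X(H)\}.
$$
This tester has perfect completeness. Every tester with perfect completeness acts as the identity on $\mathcal W_N$.

**1 implies 2.** Let $\psi\notin\mathcal P(H)$. Since $\mathcal P(H)$ is closed, $\psi$ is $\varepsilon$-far for some $\varepsilon>0$. Some tester with perfect completeness therefore rejects it with positive probability, so $\psi^{\otimes N}\notin\mathcal W_N$ for some $N$. Thus $X(H)$ is the zero set of the polynomial maps $x\mapsto(I-\Pi_N)x^{\otimes N}$, $N\ge1$.

**2 implies 3.** Section 3.2 shows that $\Pi_N$ is sound for $N=O(1/\varepsilon^2)$.

**3 implies 1** trivially.

**Lower bound.** The set of pure states is connected. So for every small $\varepsilon$, some $\psi$ is at distance exactly $\varepsilon$ from its nearest $\phi\in\mathcal P(H)$. The trace distance between $\psi^{\otimes N}$ and $\phi^{\otimes N}$ is at most $\varepsilon\sqrt N$, and a tester needs it to be at least $1/3$. ∎

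### 3.2 Soundness of $\Pi_N$

Let $\mathcal P$ be algebraic. We use three statements. The lemmas are proved in Section 3.3 and the proposition in Section 4.

**Lemma 3.1.** For every tuple $A:H\to H'$ of linear maps, $AX(H)\subseteq X(H')$. Moreover, there is $K_0$ such that, for all $H$, a tensor $x$ lies in $X(H)$ if and only if $Ax\in X(\mathbf K_0)$ for all $A:H\to\mathbf K_0$.

**Proposition 3.2.** There are $K$ and $c>0$, depending only on $\mathcal P$, such that for every $H$ and $\psi$, a sketch of size $K$ satisfies
$$
\Pr\big[\operatorname{dist}(G\psi,X(\mathbf K))\ge c\operatorname{dist}(\psi,X(H))\big]\ge\tfrac12.
$$

**Lemma 3.3.** Let $Z\subsetneq\mathbb C^n$ be a nonempty algebraic set. There are constants $C,D$ and, for each $x\notin Z$, a polynomial $f_x$ vanishing on $Z$ such that
$$
f_x(x+h)=1+\sum_{j=1}^D\langle w_j(x),h^{\otimes j}\rangle,\qquad\|w_j(x)\|\le\Big(\frac C{\operatorname{dist}(x,Z)}\Big)^j.
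$$
The maps $w_j$ can be chosen measurable.

Let $\psi$ be $\varepsilon$-far from $\mathcal P(H)$, and let $E$ be the event in Proposition 3.2.

**Step 1: an equation for $X(H)$.** Apply Lemma 3.3 to $Z=X(\mathbf K)$ and define
$$
F(x)=\mathbb E\big[f_{G\psi}(Gx)\mid E\big].
$$
By Lemma 3.1, $F$ vanishes on $X(H)$. Its expansion at $\psi$ is
$$
F(\psi+h)=1+\sum_{j=1}^D\langle v_j,h^{\otimes j}\rangle,\qquad v_j=\mathbb E\big[(G^{\otimes j})^\dagger w_j(G\psi)\mid E\big].
$$
For any unit vector $\xi\in H_{[k]}^{\otimes j}$, equations (1) and (2) give $\mathbb E\|G^{\otimes j}\xi\|^2\le(K+D)^{kj}$. Since $\Pr[E]\ge1/2$,
$$
|\langle v_j,\xi\rangle|\le2\Big(\frac C{c\varepsilon}\Big)^j(K+D)^{kj/2}.
$$
Hence $\|v_j\|\le(B/\varepsilon)^j$, where $B\ge1$ and $D$ depend only on $\mathcal P$.

**Step 2: a vector orthogonal to $\mathcal W_N$.** Let $N=\lceil4DB^2/\varepsilon^2\rceil$ and $Q=I-|\psi\rangle\langle\psi|$. Define
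$$
\Omega=\sum_{j=1}^D\binom Nj^{-1}\sum_{J\subseteq[N],\,|J|=j}(Q^{\otimes j}v_j)_J\otimes\psi^{\otimes([N]\setminus J)}.
$$
Write $x=a\psi+h$ with $h\perp\psi$. Then
$$
\langle\psi^{\otimes N}+\Omega,\;x^{\otimes N}\rangle=a^N+\sum_{j=1}^Da^{N-j}\langle v_j,h^{\otimes j}\rangle.
$$
This equals $a^NF(x/a)$ if $a\ne0$. It equals $0$ if $a=0$, because $N>D$. As $X(H)$ is a cone, it vanishes for all $x\in X(H)$. Therefore $\Pi_N\psi^{\otimes N}=-\Pi_N\Omega$.

**Step 3: the acceptance probability.** Terms of $\Omega$ with different sets $J$ are orthogonal. Using $\binom Nj\ge(N/D)^j$,
$$
\|\Pi_N\psi^{\otimes N}\|^2\le\|\Omega\|^2\le\sum_{j=1}^D\binom Nj^{-1}\Big(\frac B\varepsilon\Big)^{2j}\le\sum_{j\ge1}4^{-j}=\frac13.\qquad\blacksquare
$$

### 3.3 Technical Lemmas

*Proof of Lemma 3.1.* Embed $H$ and $H'$ in a common tuple $H''$ by local isometries $V$ and $V'$. For $x\in X(H)$, consider the tuples $M$ of operators on $H''$ with $MVx\in X(H'')$. They form an algebraic set containing all tuples of unitaries. The unitary group is Zariski dense in the complex matrices, so every $M$ qualifies. Taking $M=V'AV^\dagger$ gives $V'Ax\in X(H'')$, and so $Ax\in X(H')$.

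Let $X^{(K)}(H)$ be the set of $x$ with $Ax\in X(\mathbf K)$ for all $A:H\to\mathbf K$. These sets are algebraic, are preserved by tuples of linear maps, and decrease with $K$. They equal $X(H)$ once $K\ge\max_i\dim H_i$. By Fact 2.2, the rules $V\mapsto X^{(K)}(V,\dots,V)$ stabilize at some $K_0$. Every $H$ embeds in a tuple $(V,\dots,V)$, so $X^{(K_0)}=X$. ∎

*Proof of Lemma 3.3.* Put $\delta=\operatorname{dist}(x,Z)$. We first find a polynomial of bounded degree that vanishes on $Z$ and has no zero within distance $c\delta$ of $x$. Multiplying over components, we may assume for this purpose that $Z$ is irreducible, of dimension $p$.

For a linear map $u:\mathbb C^n\to\mathbb C^{p+1}$, let $g_u(x)$ be the Chow form of the projective closure of $Z$, evaluated at the homogenized components of $z\mapsto u(z-x)$. It is homogeneous of some degree $D$ in $u$ and has degree at most $D$ in $x$. By Fact 2.3, $g_u(x)=0$ exactly when one of the following holds:

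- $u(z-x)=0$ for some $z\in Z$;
- $u$ annihilates a direction of $Z$ at infinity.

In particular, $g_u$ vanishes on $Z$. For $x\notin Z$, the directions from $x$ to the projective closure of $Z$ form a projective variety of dimension at most $p$. Hence $g_u(x)\ne0$ for generic $u$.

Choose $u$ to maximize $|g_u(x)|$ over the unit ball of the operator norm. By homogeneity, $|g_{u'}(x)|\le2^D|g_u(x)|$ when $\|u'-u\|\le1$. The Schwarz lemma then gives
$$
g_{u'}(x)\ne0\quad\text{whenever}\quad\|u'-u\|\le c:=2^{-D-2}.\tag{3}
$$
Suppose $g_u(x')=0$. Since $g_u(x)\ne0$, the map $u$ annihilates no direction at infinity. So $u(z-x')=0$ for some $z\in Z$. The map
$$
u'=u-\frac{u(z-x)\,(z-x)^\dagger}{\|z-x\|^2}
$$
annihilates $z-x$, so $g_{u'}(x)=0$. Also $u(z-x)=u(x'-x)$, so $\|u'-u\|\le\|x'-x\|/\delta$. By (3), $\|x'-x\|>c\delta$.

Return to general $Z$. Let $f_x$ be the resulting polynomial, normalized so that $f_x(x)=1$, and let $D$ bound its degree. For a unit vector $h$ we have $f_x(x+th)=\prod_l(1-t/t_l)$ with all $|t_l|\ge c\delta$. The coefficient of $t^j$ therefore has modulus at most $\binom Dj(c\delta)^{-j}$. Equivalence of norms on symmetric tensors over the fixed space $\mathbb C^n$ gives the bound on $w_j(x)$.

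Finally, after doubling $C$, the polynomial $f_x/f_x(x')$ works for all $x'$ near $x$. Countably many such neighbourhoods cover $\mathbb C^n\setminus Z$. Using the first one that contains a given point makes the choice measurable. ∎

### 3.4 Proofs of the Corollaries

*Proof of Corollary 1.2.* In each dimension, the cone of each listed class is a finite union of images of polynomial maps. By Chevalley's theorem it is constructible, so its Euclidean closure is algebraic. The cones, and hence their closures, are preserved by tuples of linear maps. The closures thus define algebraic entanglement properties. Taking closures changes no distances, so Theorem 1.1 applies. ∎

*Proof of Corollary 1.3.* Suppose item 1 holds for $\mathcal Q$. Every pure state outside $\mathsf{Purify}(\mathcal Q)$ is then rejected with positive probability by some tester with perfect completeness. As in Section 3.1, $\mathsf{Purify}(\mathcal Q)$ is algebraic.

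Suppose next that $\mathsf{Purify}(\mathcal Q)$ is algebraic. If $\rho$ is $\varepsilon$-far from $\mathcal Q$, its purifications are $\varepsilon$-far from $\mathsf{Purify}(\mathcal Q)$, by contractivity of the partial trace. By Theorem 1.1, $O(1/\varepsilon^2)$ purified samples suffice to test $\mathcal Q$. By [CWZ24, Corollary 1.2], purified and mixed samples give the same sample complexity for every completeness and soundness. This proves item 3, which implies item 1. ∎

## 4 Sketches of Far States

To prove Proposition 3.2, we show that a small correction to a sketch can be lifted to a small correction of the original tensor. All constants in this section are independent of $H$ and of the tensors involved.

### 4.1 Reduction to Lifting (Proof of Proposition 3.2)

A *system* $z$ over $H$ is a finite list of tensors of various types. Its *shape* records the number of entries of each type, and $\|z\|$ is the largest norm of an entry.

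Fix $K_0$. Let $I(z)$ be the set of polynomials, in the coordinates of a system of this shape over $\mathbf K_0$, that vanish at $Az$ for every $A:H\to\mathbf K_0$. For two systems of the same shape, possibly over different spaces, write
$$
z'\preceq z\quad\text{if}\quad I(z)\subseteq I(z').
$$

A *substitution* $\Phi$ builds a new system from the entries of a given one, using linear combinations and tensor products of entries with disjoint types. It is polynomial and satisfies $\Phi(Az)=A\Phi(z)$. Hence
$$
z'\preceq z\implies\Phi(z')\preceq\Phi(z).\tag{4}
$$

**Proposition 4.1 (Lifting).** Fix shapes $\sigma,\tau$ and $\eta>0$. For every sufficiently large $K$ there is $C$ with the following property. For every system $a$ of shape $\sigma$ over any $H$, a sketch $G$ of size $K$ satisfies this statement with probability at least $1-\eta$:

> For every $y$ of shape $\tau$ over $\mathbf K$ with $\|y\|\le1$, there is $y'$ over $H$ with $\|y'\|\le C$ and $(a,y')\preceq(Ga,y)$.

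To deduce Proposition 3.2, take $K_0$ from Lemma 3.1, $a=(\psi)$ and $\eta=1/2$. Let $\delta=\operatorname{dist}(G\psi,X(\mathbf K))$, and choose $\|y\|\le1$ with $G\psi+\delta y\in X(\mathbf K)$. On the good event, (4) gives
$$
\psi+\delta y'\preceq G\psi+\delta y.
$$
Every equation of $X(\mathbf K_0)$ belongs to $I(G\psi+\delta y)$, and therefore to $I(\psi+\delta y')$. By Lemma 3.1, $\psi+\delta y'\in X(H)$. So $\operatorname{dist}(\psi,X(H))\le C\delta$. ∎

### 4.2 Preparation

Fix a type $S$ and row indices $\nu=(\nu_i)_{i\in S}$. For a polynomial $p(A)$ and a nonempty $U\subseteq S$, let $\partial_Up(A)\in H_U$ be the tensor with entries
$$
(\partial_Up)_x=\Big(\prod_{i\in U}\frac{\partial}{\partial(A_i)_{\nu_i,x_i}}\Big)p.
$$
Monomials in complex Gaussians are orthogonal, and the monomial with exponent $\alpha$ has squared norm $\alpha!$. Therefore
$$
\mathbb E\|\partial_Up(G)\|^2\le(\deg p)^{|U|}\|p\|_2^2.\tag{5}
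$$

Let $z$ be a system in which no type strictly contains $S$. Index the coordinates of $Az$ by $\mu$, and write $f_\mu$ for the corresponding partial derivative of a polynomial $f$. Fix $i\in S$. Differentiating first in $A_i$ and then applying the Leibniz rule gives
$$
\partial_S[f(Az)]=\sum_{j:\,z_j\text{ has type }S}f_{(j,\nu)}(Az)\,z_j+\sum_\mu\;\sum_{\emptyset\ne U\subseteq S\setminus\{i\}}\partial_U[f_\mu(Az)]\otimes\partial_{S\setminus U}[(Az)_\mu].\tag{6}
$$
Here $(j,\nu)$ denotes coordinate $\nu$ of entry $j$. Every term in the double sum is split.

**Lemma 4.2.** Let $z=(t,w)$ have $m$ entries. Suppose the entries of $t$ have type $S$, and no type in $w$ contains $S$. Put $r=2^kmK_0^k$. If no nontrivial linear combination of the entries of $t$ lies in $\mathcal R_r$, then $(t',w')\preceq(t,w)$ for every $w'\preceq w$ and every $t'$.

*Proof.* Expand $f\in I(z)$ as a polynomial in the coordinates of $t$. We show by induction on its degree in these coordinates that all its coefficients lie in $I(w)$. This implies the lemma. Degree zero is immediate.

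The left side of (6) vanishes, and the double sum has at most $r$ terms. The hypothesis forces $f_{(j,\nu)}(Az)=0$ for all $A$ and all coordinates $(j,\nu)$ of $t$. So these derivatives lie in $I(z)$, and by induction their coefficients lie in $I(w)$. This covers the coefficients of all nonconstant monomials of $f$. The constant coefficient then lies in $I(w)$ as well, because $f(Az)=0$. ∎

**Lemma 4.3.** For all $r,n,\eta$ there are $r',n',K_1,C$ with the following property. For every subspace $\mathcal A\subseteq H_S$ of dimension at most $n$, there are subspaces $\mathcal B_U\subseteq H_U$ of dimension at most $n'$, for $\emptyset\ne U\subsetneq S$, such that a sketch $G$ of any size $K\ge K_1$ satisfies the following with probability at least $1-\eta$. Every $b\in\mathcal A$ can be written as
$$
b=\sum_{j\le r'}u_j\otimes v_j+e,\qquad\|u_j\|\|v_j\|\le C\|b\|,\qquad\|e\|\le C\operatorname{dist}(Gb,\mathcal R_r),
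$$
with all factors $u_j,v_j$ in the spaces $\mathcal B_U$.

*Proof.* Assume $\eta\le1/4$ and put $d=2r+1$. Over $\mathbf d$, the set $\mathcal R_r$ is a finite union of polynomial images of spaces of dimension at most $2rd^{|S|-1}<d^{|S|}$. So a nonzero polynomial $f$, of some degree $D\ge1$, vanishes on it.

For $b\in\mathcal A$, a multi-index $\alpha$ and $A:H\to\mathbf d$, set
$$
p_{\alpha,b}(A)=(\partial^\alpha f)(Ab),\qquad M_j(b)=\max_{|\alpha|=j}\|p_{\alpha,b}\|_2.
$$
Note that $M_D(b)>0$. Let $\mathcal V$ consist of the polynomials of degree at most $D$ in the coordinates of $Aa_1,Aa_2,\dots$, where the $a_l$ form a basis of $\mathcal A$. Its dimension and degree are bounded in terms of $k,r,n$. It contains every $p_{\alpha,b}$ and every coordinate $(Ab)_\mu$.

**Step 1: the spaces $\mathcal B_U$.** Take $L$ from Lemma 2.1. Apply that lemma, and apply Markov's inequality to (5) summed over an orthonormal basis of $\mathcal V$. This yields fixed points $A^{(1)},\dots,A^{(L)}$ and a constant $C_1$ such that
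$$
\max_l|p(A^{(l)})|\ge\tfrac12\|p\|_2,\qquad\|\partial_Up(A^{(l)})\|\le C_1\|p\|_2\tag{7}
$$
for all $p\in\mathcal V$ and all $l,U,\nu$. Let $\mathcal B_U$ be the span of these tensors $\partial_Up(A^{(l)})$.

**Step 2: a decomposition for each order.** Fix $b$ and $j\ge1$ with $M_j=M_j(b)>0$. Choose $\alpha$ attaining $M_j$, and remove one index $\nu$ from it to obtain $\alpha'$. Choose $l$ with $|p_{\alpha,b}(A^{(l)})|\ge M_j/2$.

Apply (6) to the polynomial $\partial^{\alpha'}f$ and the system $(b)$ at $A^{(l)}$. The coefficient of $b$ is $p_{\alpha,b}(A^{(l)})$. Dividing by it expresses $b$ as a sum of at most $r'=2^kd^k$ split tensors and a remainder $e$, which comes from the left side of (6). By (7), and since $\|(Ab)_\mu\|_2=\|b\|$, the two factors of each split term have norms at most $2C_1$ and $C_1\|b\|$. Moreover,
$$
\|e\|\le2C_1M_{j-1}/M_j.\tag{8}
$$

**Step 3: choosing the order.** Let $K_1=Ld$. Disjoint groups of rows of $G$ give $L$ independent sketches $G^{(l)}$ of size $d$. Assume they satisfy Lemma 2.1 for $\mathcal V$.

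Let $\delta=\operatorname{dist}(Gb,\mathcal R_r)$. Each $G^{(l)}b$ is a subtensor of $Gb$, so it lies within $\delta$ of a zero of $f$. Taylor's formula gives
$$
|p_{0,b}(G^{(l)})|\le\sum_{\alpha\ne0}\delta^{|\alpha|}\,|p_{\alpha,b}(G^{(l)})|.
$$
Taking root mean squares over $l$ yields $M_0\le C_2\max_{j\ge1}\delta^jM_j$ for a constant $C_2\ge1$.

If $\delta>0$, choose $j\ge1$ attaining this maximum. If $\delta=0$, then $M_0=0$, and we choose the least $j$ with $M_j>0$. In both cases $M_j>0$ and $M_{j-1}\le C_2\delta M_j$. Now (8) completes the proof. ∎

**Corollary 4.4.** For every $r$ there are $r'',C$ such that each $b\in\mathcal R_r$ is a sum of $r''$ split tensors of norm at most $C\|b\|$.

*Proof.* Apply Lemma 4.3 to $\mathcal A=\mathbb Cb$. Since $Gb\in\mathcal R_r$, the remainder is zero. ∎

### 4.3 Proof of Proposition 4.1

Order the types linearly so that subsets precede supersets. Compare shapes lexicographically, starting from the last type. This is a well-ordering, and we induct on $\sigma+\tau$, for all $\eta$ simultaneously. The empty shape is trivial.

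Let $S$ be the last type that occurs. Write $a=(a^S,a^-)$ and $y=(y^S,y^-)$, separating the entries of type $S$. Let $m$ be the total number of entries and put $r=2^kmK_0^k$.

Apply Lemma 4.3 to $\mathcal A=\operatorname{span}(a^S)$ with parameters $r,m,\eta/4$. This gives $r'$ and spaces $\mathcal B_U$. Let $a^+$ list bases of these spaces. Here and below, we pad lists with zeros so that their shapes depend only on the parameters. The following case distinction does not depend on $G$.

**Case A: some nontrivial combination of the entries of $a^S$ lies in $\mathcal R_{r'}$.** Remove an entry with nonzero coefficient, and add the factors of the decomposition. This gives a system $\tilde a$ of smaller shape, from which $a$ is recovered by a substitution. Apply the induction hypothesis to $\tilde a$, and then (4).

**Case B: no such combination exists.** Consider four events, each of which fails with probability at most $\eta/4$.

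1. The conclusion of Lemma 4.3 holds.
2. $\|Ge\|\le C_3\|e\|$ for all $e$ in $\mathcal A+\sum_U\mathcal B_U\otimes\mathcal B_{S\setminus U}$. This space has bounded dimension and $\mathbb E\|Ge\|^2=K^{|S|}\|e\|^2$, so Markov's inequality supplies $C_3$.
3. The induction hypothesis holds for $a^-$ and the shape of $y^-$.
4. If $y^S$ is nonempty, the induction hypothesis holds for $(a,a^+)$ and a shape $\tau'$. To obtain $\tau'$ from $\tau$, delete one entry of type $S$ and add $r''$ entries of each nonempty type $U\subsetneq S$. Here $r''$ comes from Corollary 4.4 for rank $r+r'$.

Assume all four, and let $\|y\|\le1$.

Suppose first that no nontrivial combination of the entries of $(Ga^S,y^S)$ lies in $\mathcal R_r$. Lift $y^-$ using event 3, and lift $y^S$ to zero. Lemma 4.2 gives $(a,y')\preceq(Ga,y)$.

Otherwise there is a nontrivial relation
$$
Gb+\sum_j\beta_jy_j\in\mathcal R_r,
$$
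where $b$ is a combination of the entries of $a^S$ and the $y_j$ are the entries of $y^S$. If all $\beta_j$ vanished, event 1 would give $b\in\mathcal R_{r'}$, contrary to Case B. So after scaling and reordering, $\beta_1=1$ and $|\beta_j|\le1$ for all $j$.

It follows that $\operatorname{dist}(Gb,\mathcal R_r)\le m$. Event 1 gives $b=s+e$, where $s\in\mathcal R_{r'}$ has its factors in the spaces $\mathcal B_U$ and $\|e\|=O(1)$. In particular, $e$ is obtained from $(a,a^+)$ by a substitution.

The tensor $Ge+\sum_j\beta_jy_j$ lies in $\mathcal R_{r+r'}$, and by event 2 it has norm $O(1)$. Corollary 4.4 therefore gives a constant $C_4$ and tensors $p_l,q_l$ of norm at most $1$ with
$$
y_1=C_4\sum_{l\le r''}p_l\otimes q_l-\sum_{j>1}\beta_jy_j-Ge.
$$
Use event 4 to lift jointly the $p_l$, the $q_l$, and all entries of $y$ except $y_1$. Denote the lifts by primes, and define
$$
y_1'=C_4\sum_{l\le r''}p_l'\otimes q_l'-\sum_{j>1}\beta_jy_j'-e.
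$$
This tensor has norm $O(1)$. The last two displays are the same substitution, applied over $\mathbf K$ and over $H$. By (4), $(a,y')\preceq(Ga,y)$.

Only finitely many shapes were used, so the threshold for $K$ and the constant $C$ are independent of $a$ and $H$. ∎

## 5 One-Way LOCC for Multipartite Mixed States

For a state $\rho$ and a sketch $G$ acting on some of its parts, put
$$
t_G=\operatorname{tr}[G\rho G^\dagger],\qquad\rho_G=G\rho G^\dagger/t_G.
$$
Almost surely $t_G>0$.

**Theorem 5.1 (Local sketching).** Let $K,m\ge1$ and $\eta\in(0,1)$. There is $M\le(2Km/\eta)^{O(1)}$ such that, for every system $\mathrm B$, some instrument on $\mathrm B^{\otimes M}$ has the following behaviour. It outputs a list $J$ of $m$ distinct indices and $m$ registers of dimension $K$. On input $\rho_{\mathrm{BR}}^{\otimes M}$, the joint state of these registers and the systems $\mathrm R$ listed in $J$, averaged over $J$, is within trace distance $\eta$ of
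$$
\mathbb E_G\big[\rho_G^{\otimes m}\big].
$$
Here $G$ is a sketch of size $K$ on $\mathrm B$. The instrument does not depend on $\rho$ or $\mathrm R$.

### 5.1 Construction (Proof of Theorem 5.1)

Let $\beta=\operatorname{tr}_{\mathrm R}\rho$. For $t\ge0$ define
$$
A_t=(I+t\beta)^{-1/2},\qquad\rho_t=A_t\rho A_t,\qquad\beta_t=\operatorname{tr}_{\mathrm R}\rho_t=\beta(I+t\beta)^{-1}.
$$
For now, suppose that we can perform a filter on $\mathrm B$ whose successful outcome has Kraus operator $A_t$. We remove this assumption at the end of Section 5.2.

Let $Y_n^+$ be the positive part of the operator $Y_n$ in (1). Since $Z_n=Z_{n-1}Y_n\sqsupseteq0$ and the factors commute, $Y_n^+=Y_n$ on the support of $Z_{n-1}\otimes I$, and
$$
\sqrt{Y_n^+}\,\big(\sqrt{Z_{n-1}}\otimes I\big)=\sqrt{Z_n}.\tag{9}
$$
Taking inverses on the support, define
$$
\mathcal D_n(\omega)=\mathbb E\big[G^{\otimes n}Z_n^{-1/2}\,\omega\,Z_n^{-1/2}(G^{\otimes n})^\dagger\big].
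$$
By (1), this completely positive map preserves trace on the support of $Z_n$. Extend it to a channel.

The procedure has a duration $s$, a step size $h$ and a capacity $n_*$. It starts with an empty memory. At each time $t=0,h,\dots,s-h$, with $n$ samples in memory, it does the following.

1. Apply the filter $A_t$ to a fresh sample. If the filter fails, discard that sample and end the round.
2. Measure the $\mathrm B$ parts of the memory and the new sample, with Kraus operators $\sqrt{hY_{n+1}^+}$ and $\sqrt{I-hY_{n+1}^+}$.
3. On the first outcome, append the new sample to the memory. On the second, discard it. Abort if the memory exceeds $n_*$ samples.

At the end, apply $\mathcal D_n$ and output the first $m$ registers with their indices. If $n<m$, or after an abort, output anything.

### 5.2 Validity of the Procedure

**The exact solution.** Define unnormalized states on $(\mathrm{BR})^{\otimes n}$ by
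$$
\omega_n(t)=\det(I+t\beta)^{-K}\,\frac{t^n}{n!}\,\sqrt{Z_n}\,\rho_t^{\otimes n}\sqrt{Z_n},
$$
where $Z_0=1$. The matrix $GA_t$ has density $\det(I+t\beta)^Ke^{-t\,t_G}$ relative to the standard Gaussian law. Also, $G^{\otimes n}$ almost surely annihilates $\ker Z_n$. Hence
$$
\mathcal D_n(\omega_n(t))=\mathbb E\Big[e^{-t\,t_G}\frac{(t\,t_G)^n}{n!}\,\rho_G^{\otimes n}\Big].\tag{10}
$$
In particular $\sum_n\operatorname{tr}\omega_n(t)=1$.

We have $\frac d{dt}\log\det(I+t\beta)=\operatorname{tr}\beta_t$ and $\frac d{dt}\rho_t=-\frac12\{\beta_t,\rho_t\}$, where braces denote the anticommutator. The operator
$$
\Gamma_n=K\operatorname{tr}\beta_t+\sum_{l\le n}(\beta_t)_l
$$
commutes with $Z_n$. Differentiating and using (9), with $\omega_{-1}=0$, gives
$$
\omega_n'=\sqrt{Y_n^+}\,(\omega_{n-1}\otimes\rho_t)\sqrt{Y_n^+}-\tfrac12\{\Gamma_n,\omega_n\}.\tag{11}
$$

**One round.** Put $\Lambda=K+n_*$, assume $h\Lambda\le1/2$, and let $\omega=\bigoplus_{n\le n_*}\omega_n$. Apply one round to $\omega(t)$.

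The outcome that appends a sample contributes $h$ times the first term of (11). For the other outcomes, expand $\sqrt{I-hY^+}=I-hY^+/2+O(h^2\Lambda^2)$. On the support of $\omega_n\otimes\rho_t$ we may replace $Y_{n+1}^+$ by $Y_{n+1}$. Taking the partial trace of each transposition gives
$$
\operatorname{tr}_{n+1}\{Y_{n+1},\,\omega_n\otimes\rho_t\}=\{\Gamma_n,\omega_n\}.
$$
So the round maps $\omega(t)$ to $\omega(t)+h\omega'(t)$, up to $O(h^2\Lambda^2)$ in trace norm.

The linear map on the right of (11) and its time derivative both have norm $O(\Lambda)$ with respect to the trace norm. Thus $\|\omega''\|_1=O(\Lambda^2)$. The initial state is $\omega(0)$, and each round is completely positive and trace non-increasing. Summing over the $s/h$ rounds, the final state is within $O(sh\Lambda^2)$ of $\omega(s)$.

**The number of samples.** In (10) at time $s$, the number $n$ is Poisson with mean $s\,t_G$, given $G$. Since $\mathbb Et_G=K$, we have $\Pr[n>n_*]\le sK/n_*$. Since $\det(I+u\beta)\ge1+u$,
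$$
\Pr[n<m]\le e\,\mathbb Ee^{-n/m}=e\det\big(I+s(1-e^{-1/m})\beta\big)^{-K}\le\frac{2em}s.
$$
Choose $s=\Theta(m/\eta)$, $n_*=\Theta(sK/\eta)$ and $h=\Theta(\eta/(s\Lambda^2))$ with suitable constants. The output is then within $\eta/2$ of $\mathbb E\rho_G^{\otimes m}$.

**Implementing the filter.** Density matrix exponentiation implements controlled-$e^{\pm i\beta}$ to diamond-norm error $\gamma$ from $O(1/\gamma)$ samples of $\beta$, in any dimension [LMR14, KLL+17]. As in [HHL09], run phase estimation, rotate an ancilla to have amplitude $(1+t\hat x)^{-1/2}$ for the estimate $\hat x$ clipped to $[0,1]$, and undo the estimation.

The function $(1+tx)^{-1/2}$ is $s$-Lipschitz on $[0,1]$. So this implements the successful outcome of the filter to error $\gamma$ from $\operatorname{poly}(s/\gamma)$ further samples. A sample that fails is discarded, so its state is irrelevant. Taking $\gamma=\Theta(\eta h/s)$ adds error at most $\eta/2$. All parameters are polynomial in $2Km/\eta$. ∎

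### 5.3 The Canonical Tester (Upper Bound of Theorem 1.4)

**Transferring the tester to dimension $K$.** Average the given tester $\mathcal T$ over the unitaries on $H_1,\dots,H_k$. As in [CWZ24], this preserves completeness and soundness. By Schur–Weyl duality, $\mathcal T$ is now the image of an element
$$
\tau\in\mathbb C[\mathbb S_N^k]\otimes\operatorname{End}(H_0^{\otimes N}).
$$
We may take $0\sqsubseteq\tau\sqsubseteq1$ by setting it to zero on the irreducible representations that do not occur. Let $\mathcal T_K$ be its image when $H_1,\dots,H_k$ are replaced by $\mathbb C^K$. Then $\mathcal T_KG^{\otimes N}=G^{\otimes N}\mathcal T$.

Put $p_G=\operatorname{tr}[\mathcal T_K\rho_G^{\otimes N}]$, $u=t_G/K^k$ and $\xi_n=e^{kn^2/K}-1$. By (1) and (2),
$$
\big|\mathbb E[u^Np_G]-\operatorname{tr}[\mathcal T\rho^{\otimes N}]\big|\le\xi_N,\qquad\mathbb E(u^N-1)^2\le\xi_{2N}+2\xi_N.
$$
Since $0\le p_G\le1$, a suitable power of two $K=O(kN^2)$ gives
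$$
\big|\mathbb Ep_G-\operatorname{tr}[\mathcal T\rho^{\otimes N}]\big|\le0.01.\tag{12}
$$

**Producing the sketch.** Party $1$ applies Theorem 5.1 with $\eta=0.01/k$ and announces its list. Party $2$ applies the theorem to the listed samples, and so on. The input to each stage is close to a mixture of tensor powers, and the theorem applies to each component. The final state is therefore within $0.01$ of $\mathbb E\rho_G^{\otimes m}$, where $G$ now acts on all $k$ parties. Composing the $k$ polynomial bounds, $(kKm)^{2^{O(k)}}$ samples suffice.

**Estimating $p_G$.** Each of the $k$ parties measures every qubit of its output in a random Pauli basis and forwards the results. It can do so before later parties act, since operations of different parties commute.

For the outcomes $v$ on one sample, form the classical shadow $\hat\rho_v=\bigotimes_l(3|v_l\rangle\langle v_l|-I)$ of [HKP20]. Its trace norm is $\kappa=3^{k\log_2K}$. Averaging $\hat\rho_v$, tensored with the conditional state of $H_0$, returns $\rho_G$.

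For an $N$-subset $J$ of the $m$ samples, contract $\mathcal T_K$ with their shadows. This leaves a Hermitian operator $O_J$ on their copies of $H_0$. Party $0$ measures the average of the $O_J$. Given $G$, the outcome has mean $p_G$.

To bound the variance, suppose $|J\cap J'|=j$. For $j=0$, the expectation of $O_JO_{J'}$ is $p_G^2$. For $j\ge1$, averaging first over the unshared samples leaves two operators of norm at most $\kappa^j$. The fraction of pairs with overlap $j$ is at most $(N^2/m)^j$. The variance is therefore at most
$$
\sum_{j\ge1}(N^2\kappa^2/m)^j\le10^{-4}
$$
for a suitable $m=O(N^2\kappa^2)$.

Party $0$ clips its outcome to $[0,1]$ and accepts with that probability. By (12), the acceptance probability is within $0.03$ of that of $\mathcal T$. A constant number of parallel repetitions restores the thresholds $2/3$ and $1/3$. The total cost is $N^{2^{O(k)}}$. ∎

### 5.4 Growth of the Exponent (Lower Bound of Theorem 1.4)

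We use parity data hiding, as in [DLT02, EW02]. Let $\ell=\lfloor k/2\rfloor\ge2$, and group $2\ell$ parties of dimension $d\ge2$ into pairs. Any other party is trivial. With $W$ the swap on a pair, set
$$
\tau_0=\frac I{d^2},\qquad\tau_1=\frac{I+W}{d^2+d},\qquad\rho_b=2^{1-\ell}\sum_{x_1\oplus\cdots\oplus x_\ell=b}\tau_{x_1}\otimes\cdots\otimes\tau_{x_\ell}.
$$
The task is to distinguish the local unitary orbits of $\rho_0$ and $\rho_1$.

**Global tester.** Each pair's marginal is a rotated copy of $(\tau_0+\tau_1)/2$. Tomography of these marginals finds each rotated swap to any constant accuracy in operator norm. This takes $O_k(d^c)$ samples, for an absolute constant $c$. The tensor product of the rotated swaps has expectations that differ by $2^{1-\ell}(1-1/d)^\ell$ in the two cases. So $N=O_k(d^c)$ samples suffice.

**LOCC testers.** Let $\Gamma$ denote transposition of one party in each pair, and let $\Phi$ be the maximally entangled state of a pair. Then $\tau_1^\Gamma=(d\tau_0+\Phi)/(d+1)$. Hence $\rho_0^\Gamma$ and $\rho_1^\Gamma$ are states, and
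$$
\tfrac12\|\rho_0^\Gamma-\rho_1^\Gamma\|_1=2^{-\ell}\|\tau_0^\Gamma-\tau_1^\Gamma\|_1^\ell\le(d+1)^{-\ell}.
$$
Every LOCC tester satisfies $0\sqsubseteq\mathcal T^\Gamma\sqsubseteq I$. With $M$ samples, its acceptance probabilities on $\rho_0$ and $\rho_1$ therefore differ by at most $M(d+1)^{-\ell}$. Thus $M\ge d^\ell/3$. Letting $d$ grow gives $c_k\ge\ell/c$. ∎
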